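# The Price of Precise Probabilities in Safe Action Model Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Juba and Stern (2022) learn stochastic action models with independent effects. They convert them into PPDDL models that are meant to overestimate no policy's success probability by more than a factor $1+\epsilon$. We determine, up to a logarithmic factor, how many trajectories this guarantee costs when the model must also be approximately complete. Consider $|A|$ actions, $|F|$ fluents, and policies of length at most $H$ that may depend on the history. If the learned model has conjunctive preconditions and independent effects, the cost is $\tilde\Theta(|A||F|^3H^2/\epsilon^3)$. If it may be any Markov model with a dead-end state, the cost is $\tilde\Theta(|A||F|^2H/\epsilon^2)$. If it may also depend on the whole history, the cost is $\tilde\Theta(|A||F|^2\min\{|A|,H\}/\epsilon^2)$. Between the last two cases, $B$ auxiliary fluents reduce the horizon term by a factor $2^{\Theta(B/(|A||F|))}$. The lower bounds apply to every learner, provided $\epsilon$ is small, $H$ is large, and $|A|$ and $|F|$ exceed logarithmic thresholds.

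## Introduction

An agent that plans with a learned action model relies on the model's predictions of success. Safe action model learning seeks models, learned offline from demonstrations, whose predictions can be trusted for every goal (Stern and Juba 2017; Juba, Le, and Stern 2021). For stochastic domains, the SAM+ algorithm (Juba and Stern 2022) first learns an interval for each effect probability. Since PPDDL planners expect precise probabilities, it then replaces each interval by a number. The resulting model is meant to have two properties:

(i) no policy of bounded length has a predicted success probability above $1+\epsilon$ times its real one (their Theorem 4), and

(ii) planning in the model nearly matches the demonstrator (their Theorem 5).

The stated cost is $\tilde O(|A|^2|F|^3L^2/\epsilon^4)$ trajectories, where $L$ is the expected length of a demonstration and policies have length at most $H=L/\epsilon$.

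The domain has only $2|A||F|$ parameters, and recent bounds in offline reinforcement learning have no polynomial dependence on the horizon (Wang et al. 2024). One might therefore expect the factor $|F|^3L^2$ to disappear under a better analysis. We show that no learner can avoid it. We also show that it comes from the language of the output model, and we measure how much a richer language saves.

Property (i) covers even policies that almost never succeed. To account for their role, we waive it for policies whose predicted success is at most a threshold $\tau\in[0,\epsilon]$. Put $d=2|A||F|$ and $k=\min\{|F|H,\ln(1/\tau)\}$. We prove the following sample complexities, each tight up to a logarithmic factor under the size conditions (1) below.

| Learned model | Any $\tau\le\epsilon$ | $\tau=0$ |
|---|---|---|
| Conjunctive preconditions, independent effects | $d\lvert F\rvert Hk/\epsilon^3$ | $\lvert A\rvert\lvert F\rvert^3H^2/\epsilon^3$ |
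| Markov, with a dead end | $dk/\epsilon^2$ | $\lvert A\rvert\lvert F\rvert^2H/\epsilon^2$ |
| History-dependent, with a dead end | $d\min\{k,d\}/\epsilon^2$ | $\lvert A\rvert\lvert F\rvert^2\min\{\lvert A\rvert,H\}/\epsilon^2$ |

These bounds have three consequences. First, the correct cost of (i) and (ii) is $\tilde\Theta(|A||F|^3L^2/\epsilon^5)$. The published bound can be improved by a factor $|A|$, is optimal in $|F|$ and $L$, and is unattainable in $\epsilon$. Second, for $\tau=0$ and $H\ge|A|$, every precise model needs $\Omega(d^2/\epsilon^2)$ trajectories, whereas intervals need only $\tilde O(d/\epsilon^2)$. Third, memory in the model substitutes for data. For $\tau=0$, a constant number of extra bits per parameter halves the horizon term, and no model does better except in that constant.

## Background and Problem Definition

A domain has Boolean fluents $F$, actions $A$, and a real action model $M^*$. The precondition of each action is a conjunction of literals. When $a$ is applied, each false literal $\ell$ becomes true with probability $\theta_{a,\ell}$, independently of the others. We call $j=(a,\ell)$ a *factor*, so there are $d$ factors. Applying $a$ while $\ell$ is false is a *trial* of $j$. Its outcome is 1 if $\ell$ becomes true and 0 otherwise. Every step consists of exactly $|F|$ trials.

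A problem $\Pi$ consists of a start state and a conjunctive goal. A policy maps the history to an action or to a decision to stop, and takes at most $H$ actions. An execution succeeds, and ends, when it reaches a goal state.

The learner receives $m$ independent demonstrations. Each comes from drawing a problem from a distribution $\mathcal D$ and running a fixed, possibly randomized, demonstrator on it for at most $H$ applicable actions. We write $p$ for the demonstrator's overall success probability. Our lower bounds hold even if the learner also sees the problems.

### Precise Models

A *plain model* has the same form as $M^*$. This is the kind of PPDDL model that SAM+ outputs. We also consider a much larger class.

**Definition 1.** *A $B$-bit model has states $(s,z)$, where $s$ is a state of the domain and $z\in\{0,1\}^B$ is initially zero. It specifies a set of permitted actions in each $(s,z)$. For each of them it gives an arbitrary sub-probability distribution of the next state $s'$, and the next value of $z$ as a function of $(s,z,a,s')$. The missing probability goes to a dead end, where the execution fails. For $B=\infty$, $z$ is the whole history.*

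The auxiliary fluents $z$ are determined by the history, so the agent can maintain them in the real world. A policy is *permitted* by $M$ if it chooses only actions that $M$ permits. Let $V_M(\pi,\Pi)$ be its success probability in $M$. The *value* of $\Pi$ in $M$ is the maximum of $V_M(\pi,\Pi)$ over permitted policies.

### Safety and Completeness

Throughout, $0\le\tau\le\epsilon\le1/3$.

**Definition 2.** *A model $M$ is* safe *if every action it permits is really applicable, and*

$$V_M(\pi,\Pi)\le\max\{\tau,\ (1+\epsilon)V_{M^*}(\pi,\Pi)\}$$

*for every problem $\Pi$ and permitted policy $\pi$. It is* complete *if the expected value in $M$ of a problem drawn from $\mathcal D$ is at least $p-\epsilon$.*

Safety with $\tau=0$ is property (i). Safety implies $V_{M^*}\ge V_M-\epsilon$. Hence optimal policies of a safe and complete model really succeed with probability at least $p-2\epsilon$. A learner must output such a model with probability at least $1-\delta$, for every domain, distribution, and demonstrator.

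The lower bounds assume, for a sufficiently large absolute constant $C_0$, that

$$\epsilon\le 1/C_0,\quad H\ge C_0,\quad |A|\ge C_0\ln H,\quad |F|\ge C_0\ln(|A|H),\quad \delta\le 1/20. \tag{1}$$

Note that $k\ge\ln C_0$ under (1). We make no attempt to optimize constants.

For Bernoulli parameters, let $h(x,y)^2=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2$. This Hellinger distance $h$ is a metric, and $h^2$ is at most the Kullback–Leibler (KL) divergence. The total variation distance between two products of Bernoulli distributions is at most $(\sum h^2)^{1/2}$, summed over the coordinates.

## Learning Precise Models by Rounding Outward

SAM+ rounds each interval to its midpoint. This gives positive probability to effects that were never observed (Juba and Stern 2022, Equation 6). If such an effect is impossible, the one-step policy that aims for it violates (i). We instead round to the endpoint farther from $1/2$.

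### The Rounded Action Models

Let $\Lambda=\ln(4dmH/\delta)$. Suppose the data contain $n_j$ trials of factor $j$, with empirical mean $\bar\theta_j$. Put $w_j=8\sqrt{\Lambda/n_j}$, and call $j$ *known* if $w_j\le1$. For known $j$, let

$$[l_j,u_j]=\{\theta: h(\bar\theta_j,\theta)\le w_j/8\}.$$

Exchange the names of the two outcomes of $j$ if necessary, so that $l_j+u_j\le1$. Define

$$\beta=\frac4\epsilon\ln\frac1\tau,\qquad c_j=\min\{2w_j,\ 4\beta w_j^2\},$$

where $c_j=2w_j$ if $\tau=0$.

All three of our models give outcome 1 of a known factor $j$ the probability $l_j$. They put $\ell$ in the precondition of $a$ whenever $(a,\ell)$ is not known. A model may also *charge* an amount $x\ge0$ at a trial, which multiplies the probability of the transition by $e^{-x}$.

**The plain model $M_{\rm plain}$** makes no charges. It adds $\ell$ to the precondition of $a$ whenever $c_{a,\ell}>\epsilon/(4|F|H)$.

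**The 0-bit model $M_{\rm dead}$** charges $c_j$ at each trial of $j$.

**The $B$-bit model $M_{\rm count}$**, for $B\ge d$, saves credit from outcomes that it underestimates and spends it on outcomes that it overestimates. Let $K=2^{\lfloor B/d\rfloor}-1$. For each known $j$, set

$$K_j=\min\{K,\lceil n_j/m\rceil\},\qquad g_j=w_j/\sqrt{K_j},\qquad W_j=K_jg_j.$$

The model stores a balance $z_j\in\{0,g_j,\dots,W_j\}$, initially 0. At a trial of $j$, let

$$y=\frac{u_j-l_j}{1-u_j}\ \text{ for outcome 0},\qquad y=-\frac{u_j-l_j}{u_j}\ \text{ for outcome 1},$$

and let $\tilde y$ be $y$ rounded up to a multiple of $g_j$. The model charges $(\tilde y-z_j)_+$ and replaces $z_j$ by $\min\{W_j,(z_j-\tilde y)_+\}$.

### The Rounded Models are Probably Safe

**Theorem 1 (Safety).** *For every $m$, with probability at least $1-\delta/2$, all three models are safe. Moreover, $M_{\rm count}$ then overestimates no success probability at all.*

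Regard the outcomes of each factor as read in order from an i.i.d. sequence. After $n$ outcomes, the Chernoff bound gives $n\,\mathrm{KL}(\bar\theta\,\|\,\theta)\le\Lambda$ except with probability $2e^{-\Lambda}$. Take a union bound over the factors and over $n\le mH$. With probability at least $1-\delta/2$, we get $\theta_j\in[l_j,u_j]$ for every known $j$. We assume this event for the rest of the section, and omit the index $j$ when it is clear.

**Lemma 1.** *At a trial of a known factor, let $r$ be the probability of the outcome under $l$ divided by its probability under $\theta$. Then $r\le1+2w$. Under $\theta$, we have $\mathbb Er=1$ and $\mathbb E(r-1)^2\le w^2$. If $\tau>0$, then also $\mathbb Er^{1+\beta}\le e^{\beta c}$.*

*Proof.* For $v\in[l,u]$ we have $\sqrt v-\sqrt l\le w/4$, so $v-l\le w\sqrt v/2$. Since $l+u\le1$ and $w\le1$, this gives $u\le3/4$. Thus, for every positive $v\in[l,u]$,

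$$\frac{(v-l)^2}{v(1-v)}\le w^2,\qquad \frac{v-l}{1-v}\le2w. \tag{2}$$

The first three claims follow by taking $v=\theta$. (If $\theta=0$, then $l=0$ and $r=1$.) Next, $\mathbb Er^{1+\beta}\le(1+2w)^\beta\,\mathbb Er\le e^{2\beta w}$. If $4\beta w^2<2w$, then Taylor's theorem and $\beta\ge1$ give

$$\mathbb Er^{1+\beta}\le1+\tfrac12\beta(\beta+1)(1+2w)^{\beta-1}w^2\le1+e\beta^2w^2\le e^{4\beta^2w^2}.\qquad\square$$

*Proof of Theorem 1.* If $\ell$ is a real precondition of $a$, then $(a,\ell)$ has no trials and is not known. So permitted actions are applicable.

Fix a problem and a permitted policy. For a trajectory, let $Z$ be the product of the ratios $r$ over its trials, let $c_{\rm tot}$ be the sum of the $c_j$, and let $x_{\rm tot}$ be the total charge. Trajectories that are really impossible have model probability zero. Hence $V_M=\mathbb E[Y\mathbf 1_{\rm success}]$ under $M^*$, where $Y=Ze^{-x_{\rm tot}}$.

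For both $M_{\rm plain}$ and $M_{\rm dead}$, we have $Y\le Z$ and $Y\le e^{\epsilon/4}Ze^{-c_{\rm tot}}$. If $\tau=0$, then $Z\le e^{c_{\rm tot}}$, so $Y\le1+\epsilon$. If $\tau>0$, then $Z^{1+\beta}e^{-\beta c_{\rm tot}}$ is a supermartingale by Lemma 1, so $\mathbb EY^{1+\beta}\le e^{\beta\epsilon/4}$. Hölder's inequality yields

$$V_M^{1+1/\beta}\le e^{\epsilon/4}V_{M^*}.$$

If $V_M>\tau$, then $V_M^{1/\beta}>e^{-\epsilon/4}$, and so $V_M\le e^{\epsilon/2}V_{M^*}\le(1+\epsilon)V_{M^*}$.

For $M_{\rm count}$, fix a factor and let $\mathcal L(v)$ be the likelihood of its outcomes under parameter $v$. Each charge is at least $\tilde y$ plus the change in the balance, so the factor's total charge $x$ is at least $\sum y$. Each outcome multiplies $\mathcal L(l)/\mathcal L(u)$ by $1+y\le e^y$. Since $\mathcal L$ is log-concave,

$$\mathcal L(l)e^{-x}\le\min\{\mathcal L(l),\mathcal L(u)\}\le\mathcal L(\theta).$$

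Multiplying over the factors gives $Y\le1$. $\square$

### The Rounded Models are Approximately Complete

**Theorem 2 (Approximate completeness).** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, each of the following models is safe and complete:*

1. *$M_{\rm plain}$, if $m\ge C\Lambda\, d|F|Hk/\epsilon^3$;*
2. *$M_{\rm dead}$, if $m\ge C\Lambda\, dk/\epsilon^2$;*
3. *$M_{\rm count}$, if $m\ge C\Lambda\, d\,(d+|F|H2^{-B/d})/\epsilon^2$.*

We first discard the rare demonstrations that use some factor unusually often. Put $\gamma=200\Lambda/m$, which is less than 1 in all three cases. Let $N_j$ be the number of trials of $j$ in a demonstration. Let $t_j\ge0$ be the largest integer with $\Pr[N_j\ge t_j]\ge\gamma$, and put $\nu_j=\mathbb E\min\{N_j,t_j\}$.

The *truncated demonstrator* stops before any step that would give some $j$ more than $t_j$ trials. It succeeds with probability at least $p-d\gamma$, and tries $j$ at most $\nu_j$ times in expectation. Sums over $j$ below range over the factors with $t_j\ge1$.

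**Lemma 2.** *With probability at least $1-\delta/2$, every $j$ with $t_j\ge1$ is known and satisfies $n_j\ge m\nu_j/2$ and $\nu_jw_j^2\le\gamma$. In that case $\sum_j\nu_jw_j\le\sqrt{d\gamma|F|H}$.*

*Proof.* The variable $\min\{N_j,t_j\}/t_j$ lies in $[0,1]$ and has mean at least $\gamma$. By the Chernoff bound, $n_j\ge m\nu_j/2\ge100\Lambda$ except with probability $e^{-25\Lambda}$. Then $w_j<1$ and $\nu_jw_j^2\le128\Lambda/m\le\gamma$. Take a union bound over $j$. The last claim follows from Cauchy–Schwarz and $\sum_j\nu_j\le|F|H$. $\square$

**Lemma 3.** *Assume the conclusion of Lemma 2. Let $\pi$ be the truncated demonstrator, possibly stopped earlier still, and let $M$ be one of our models that permits $\pi$. On average over the problem and the demonstrator's randomness,*

$$V_M\ge V_{M^*}-\sqrt{d\gamma}-\mathbb Ex_{\rm tot},$$

*where the expectation is under $M^*$.*

*Proof.* Start with $U=1$, and replace $U$ by $\min\{1,Ur\}$ at each trial. Then $0\le U\le\min\{1,Z\}$, so $Y\ge1-(1-U)-x_{\rm tot}$. By Lemma 1, a trial of $j$ raises $(1-U)^2$ by at most $w_j^2$ in conditional expectation. At the end of the trajectory, therefore, $\mathbb E(1-U)^2\le\sum_j\nu_jw_j^2\le d\gamma$. $\square$

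*Proof of Theorem 2.* For large $C$ we have $d\gamma+\sqrt{d\gamma}\le\epsilon/2$ in all three cases. It remains to bound by $\epsilon/2$ the loss from extra preconditions or from charges.

For $M_{\rm plain}$, stop the truncated demonstrator before it violates an extra precondition. A factor with $c_j>\epsilon/(4|F|H)$ has $w_j^2>\epsilon^2/(64|F|Hk)$, and hence $\nu_j\le64\gamma|F|Hk/\epsilon^2$. The loss is at most $64d\gamma|F|Hk/\epsilon^2\le\epsilon/2$.

For $M_{\rm dead}$, the expected charge is at most $\sum_j\nu_jc_j\le\min\{2\sqrt{d\gamma|F|H},\,4\beta d\gamma\}\le\epsilon/2$.

For $M_{\rm count}$, fix a factor and put $v=W-z\in[0,W]$. A trial with charge $x$ moves $v$ to a value $v'$ with $v'^2+2Wx\le(v+\tilde y)^2$. By (2),

$$\mathbb Ey=\frac{(u-l)(u-\theta)}{u(1-u)}\le w^2,\qquad \mathbb Ey^2\le5w^2.$$

So $\mathbb E\tilde y\le w^2+g$ and $\mathbb E\tilde y^2\le12w^2$. Sum over the trials and use $w^2/W=g$. The factor's expected charge is then at most

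$$\tfrac12W\min\{1,\nu\}+\nu w^2+7\nu g.$$

Since $W^2\le w^2(n/m+1)\le\gamma+w^2$, the first term is at most $\sqrt\gamma$. The second is at most $\gamma$. If $K_j=K$, then $\nu g=\nu w/\sqrt K$. Otherwise $K_j\ge\nu/2$, so $\nu g\le\sqrt{2\gamma}$. The total expected charge is therefore

$$O\big(d\sqrt\gamma+\sqrt{d\gamma|F|H/K}\big).$$

As $K\ge2^{B/d}/4$, this is at most $\epsilon/2$ for large $C$. $\square$

For comparison, consider the intervals themselves. The proof of Theorem 1 applies to every model whose parameters lie in them. Applying it to $M_{\rm dead}$ with $\tau=\epsilon$ shows that the expected maximin value over the intervals is at least $p-2\epsilon$ after $\tilde O(d/\epsilon^2)$ trajectories. The minimum over the intervals overestimates no policy. So the larger lower bounds that follow are a cost of committing to precise probabilities.

## The Rounded Plain Model is Nearly Optimal

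**Theorem 3 (Lower bound for plain models).** *Under (1), every learner that outputs plain models needs $m=\Omega(|A||F|^2Hk/\epsilon^3)$ trajectories. This holds even when every demonstration has length one.*

Both of our lower bounds start from the following form of Assouad's (1983) method.

**Lemma 4 (Hidden signs).** *Consider domains indexed by $\sigma\in\{\pm1\}^J$, with a common problem distribution. Suppose that, given the sampled problems, the data consist of independent parts. One part has a law that does not depend on $\sigma$. For each $j\in J$, another part consists of $n_j$ independent Bernoulli outcomes, where $n_j$ is determined by the problems and the parameter is $\theta^+$ or $\theta^-$ according to $\sigma_j$. Suppose $h(\theta^+,\theta^-)^2\,\mathbb En_j\le10^{-6}$ for all $j$.*

*If a learner succeeds with probability at least $19/20$ for every $\sigma$, then there are a model $M$, a set of at least $0.9|J|$* hidden *coordinates, and a setting of the other signs, such that $M$ is a successful output for at least $7/8$ of the settings of the hidden signs.*

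*Proof.* Draw $\sigma$ uniformly. Given the problems, let $\xi_j$ be the total variation distance between the two possible laws of part $j$. Then $\mathbb E\xi_j\le10^{-3}$. Write each of the two laws as a mixture in which a common component has weight $1-\xi_j$. Call $j$ hidden if the common component is used, and reveal $\sigma_j$ otherwise.

By Markov's inequality, with probability at least $0.94$ the learner succeeds and at least $0.9|J|$ signs are hidden. Condition on the problems, the data, the learner's randomness, the hidden set, and the revealed signs. The output is then fixed, and the hidden signs are uniform. Some such conditioning has the required properties. $\square$

### The Hard Domains

The idea is that an effect demonstrated only rarely must still be permitted. A conjunctive precondition then lets a policy try many such effects together, and repeatedly.

There are three pairs of fluents, called *done*, *mark*, and *key*, and an address of $\lceil\log_2|A|\rceil$ bits. The remaining $n\ge|F|/2$ fluents are *coins*. Put

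$$N=|A|-2,\qquad\kappa=\lfloor k/100\rfloor,\qquad\lambda=\frac{\kappa}{nH},\qquad\Delta=\frac{1000\epsilon}{\kappa}.$$

By (1), $\kappa\ge1$ and $\Delta\le1/2$. The actions are as follows.

- *finish* requires done $=00$ and sets done $=11$.
- *shuffle* requires key $=11$, sets mark $=11$, and flips each coin with probability $1/2$.
- Each of $N$ *lift* actions $a$ requires its own address, which is neither all zeros nor all ones. It sets mark $=11$. It changes coin $i$ from 0 to 1 with probability $1-e^{-\lambda_{a,i}}$, where $\lambda_{a,i}=\lambda(1+\sigma_{a,i}\Delta)$.

There are no other effects. For each $v\in\{01,10\}$ we use three kinds of problems.

- The lift problem $(a,i,v)$ starts with done $=$ mark $=$ key $=v$, the address of $a$, and only coin $i$ at 0. Its goal is mark $=11$.
- The shuffle problem starts with key $=11$ and done $=$ mark $=v$. All other fluents equal the first bit of $v$. Its goal is mark $=11$.
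- The finish problem starts with done $=00$ and key $=$ mark $=v$. All other fluents equal the first bit of $v$. Its goal is done $=11$.

The lift problems share probability $100\epsilon$ equally, and the other four problems share the rest equally. In each start state exactly one action is applicable, and it achieves the goal. The demonstrator applies it, so $p=1$.

We use only the following consequence of completeness, which holds because $\tau/(2\epsilon)\le1/2$:

$$\text{the problems with value at most }\tau/(2\epsilon)\text{ in }M\text{ have probability at most }3\epsilon. \tag{3}$$

Call $(a,i)$ *free* if $M$ permits $a$ at the start of both problems $(a,i,v)$.

**Lemma 5.** *Let $M$ be a safe plain model satisfying (3). Then:*

1. *$M$ permits shuffle whenever key $=11$, and finish whenever done $=00$.*
2. *At least $0.9Nn$ pairs are free. If $a$ has two free coins, its precondition requires only its address and that some coins that are not free be 1.*
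3. *In $M$, finish sets done $=11$ with probability at least $1-8\epsilon$.*

*Proof.* By (3), both shuffle problems have positive value, so shuffle is permitted at both start states. These states agree only on key. The same argument applies to finish, which proves the first claim.

Each pair that is not free contributes at least $50\epsilon/(Nn)$ to the probability in (3). So at most 6% of the pairs are not free. If $a$ has two free coins, then done, mark, key, and every free coin take both values of each bit in states where $a$ is permitted. This proves the second claim.

For the third, take an optimal policy for a finish problem, and stop it when done first leaves $00$. In $M$ this happens with probability greater than $\tau/(2\epsilon)$. The stopped policy cannot really reach done $=01$ or done $=10$, so safety bounds each of these probabilities in $M$ by $\tau$. Thus, given that done leaves $00$, it moves directly to $11$ with probability greater than $1-4\epsilon$.

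It follows that some action, permitted in a state with done $=00$, sets the two bits with probabilities $x,y$ satisfying

$$xy>(1-4\epsilon)(x+y-xy)\ge(1-4\epsilon)\max\{x,y\}.$$

Hence $x,y>1-4\epsilon$ and $xy\ge1-8\epsilon$. By safety for the one-step policy, this action is finish. $\square$

*Proof of Theorem 3.* A lift outcome indicates whether a Poisson variable of mean $\lambda_{a,i}$ is positive. Hellinger distance does not increase under processing, so

$$h(\theta^+,\theta^-)^2\le\lambda\big(\sqrt{1+\Delta}-\sqrt{1-\Delta}\big)^2\le2\lambda\Delta^2.$$

Each pair $(a,i)$ is observed $100\epsilon m/(Nn)$ times in expectation. Lemma 4 therefore applies if $m\le cNn^2H\kappa/\epsilon^3$ for a small absolute constant $c$. Assume this, and let $M$ be the model it provides. We derive a contradiction.

**Finding errors with a common sign.** Some action $a$ has at least $0.8n$ coins that are both free and hidden. Write the model's probability of lifting coin $i$ as $1-e^{-\hat\lambda_i}$, with $\hat\lambda_i\in[0,\infty]$. At least $0.4n$ of these coins have $\hat\lambda_i$ weakly on the same side of $\lambda$. For at least half of the hidden settings, at least half of those coins have $\lambda_{a,i}$ on the other side. So there are a $\sigma$ for which $M$ is safe and a set $I$ of at least $n/5$ free coins such that one of the following holds:

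- (A) $\hat\lambda_i\le\lambda$ and $\lambda_{a,i}=\lambda(1+\Delta)$ for all $i\in I$;
- (B) $\hat\lambda_i\ge\lambda$ and $\lambda_{a,i}=\lambda(1-\Delta)$ for all $i\in I$.

**Bounding spurious effects.** Let $s^\circ$ have done $=00$, key $=$ mark $=11$, the address of $a$, and exactly the coins in $I$ at 0. By Lemma 5, $a$ is permitted in every state that agrees with $s^\circ$ outside $I$. In those states it really changes nothing outside $I$. Let $\zeta$ be the model probability that it changes nothing outside $I$. By independence, this does not depend on the coins in $I$.

Apply $a$ from $s^\circ$ until something outside $I$ changes, at most $H-1$ times. By safety, a done bit changes with model probability at most $2\tau$. After any other change we can apply finish, which gives a policy with real success probability zero. Such changes therefore have model probability at most $\tau/(1-8\epsilon)$. We conclude that $\zeta^{H-1}\ge1-4\epsilon$.

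Similarly, let $\zeta'$ be the model probability that shuffle changes only coins, in a state that agrees with $s^\circ$ off the coins. The same argument gives $(\zeta')^{H-1}\ge1-4\epsilon$.

All policies below have the goal done $=11$.

**Case (A).** Starting from $s^\circ$, apply $a$ for $H-1$ steps, stopping if the state changes. Then apply finish. The real success probability is $e^{-(H-1)|I|\lambda(1+\Delta)}\ge e^{-2\kappa}>\tau$. The model's prediction is larger by a factor of at least

$$(1-12\epsilon)e^{(H-1)|I|\lambda\Delta}\ge(1-12\epsilon)e^{100\epsilon}>1+\epsilon.$$

This contradicts safety.

**Case (B).** Put $G=\min\{\kappa,|I|\}$, $R=\lfloor\kappa/G\rfloor$, and $T=\lfloor H/R\rfloor-1$. Since $\kappa\le nH/50$,

$$\kappa/2\le GR\le\kappa,\qquad n(R-1)\le5\kappa,\qquad R\le H/10.$$

We first show that the model of shuffle is accurate. For coin $i$, consider the ratios of model to real probability for its four transitions under shuffle. Let $b_i\le1$ be their largest deviation from 1. Some closed two-step walk of the coin has ratio at least $1+b_i/2$. Indeed, if staying at some value has ratio at least $1+b_i/4$, stay there twice. Otherwise flip twice, which has ratio at least $(1+b_i)(1-b_i/4)$.

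Consider the policy that shuffles $2(R-1)$ times, stops unless every coin repeats its walk, and then applies finish. From the appropriate start state, its real success probability is $2^{-2n(R-1)}\ge e^{-7\kappa}>\tau$. Safety gives

$$(1-12\epsilon)\prod_i(1+b_i/2)^{R-1}\le1+\epsilon,$$

so $(R-1)\sum_ib_i\le30\epsilon$. Consequently, any coin outcomes of $R-1$ shuffles have ratio at least $1-30\epsilon$.

Now choose $G$ disjoint groups of $\lfloor|I|/G\rfloor$ coins in $I$. Put $\mu=\lfloor|I|/G\rfloor T\lambda$, which lies in $[1/20,2]$. Our policy runs $R$ rounds, each starting at $s^\circ$. In a round it applies $a$ for $T$ steps, stopping if anything outside $I$ changes. It continues only if some coin in every group was lifted during the round. Between rounds it shuffles once, and continues only if the result is $s^\circ$. After the last round it applies finish.

This policy has length $R(T+1)\le H$. Its real success probability is

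$$2^{-n(R-1)}\big(1-e^{-\mu(1-\Delta)}\big)^{GR}\ge e^{-8\kappa}>\tau.$$

For each group and round, the logarithm of the ratio of model to real probability is at least

$$\ln\frac{1-e^{-\mu}}{1-e^{-\mu(1-\Delta)}}\ge\frac{\mu\Delta}{e^\mu-1}\ge0.3\Delta.$$

The model therefore overestimates the policy by a factor of at least

$$(1-8\epsilon)(1-4\epsilon)^2(1-30\epsilon)\,e^{0.15\kappa\Delta}\ge(1-46\epsilon)e^{150\epsilon}>1+\epsilon.$$

This again contradicts safety. $\square$

For $\tau=0$, a safe model cannot let $a$ return a coin to 0. In that case the proof uses only deterministic policies that depend on the current state and the step number.

We can now answer the question in the form posed by Juba and Stern.

**Corollary 1.** *Let demonstrations have expected length at most $L$, where $L\ge1$. Let $H=L/\epsilon$ be an integer, and assume (1). Consider learning a plain model that is safe with $\tau=0$, and in which every choice of optimal policies really succeeds with probability at least $p-3\epsilon$. This takes $\tilde\Theta(|A||F|^3L^2/\epsilon^5)$ trajectories.*

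*Proof.* Cutting the demonstrations off at $H$ steps lowers $p$ by at most $\epsilon$, so Theorem 2 gives the upper bound. On a problem of value zero, stopping immediately is optimal. The requirement therefore implies (3), and the proof of Theorem 3 applies. $\square$

Take $L=1$ and $|A|,|F|=\Theta(\ln(1/\epsilon))$. As $\epsilon\to0$, the lower bound exceeds the sample size in Theorem 5 of Juba and Stern. So if bounded-length policies may depend on the step number, no learner of plain models satisfies both their Theorem 4 and their Theorem 5.

## Lower Bounds with Dead Ends and Auxiliary Fluents

**Theorem 4 (Lower bound for $B$-bit models).** *There is an absolute constant $C$ such that, under (1) and for every $0\le B\le\infty$, every learner that outputs $B$-bit models needs*

$$m=\Omega\Big(\frac d{\epsilon^2}\min\big\{k,\ d+k\,2^{-CB/d}\big\}\Big).$$

Theorem 2 gives the upper bound $\tilde O\big(d\epsilon^{-2}\min\{k,\ d+|F|H2^{-B/d}\}\big)$. The two match for every $\tau$ when $B=O(d)$, and also when $B\ge d\log_2H$. For $\tau=0$ they match for every $B$, up to the constant in the exponent.

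The proof cuts trajectories into blocks. A model with little memory assigns nearly the same likelihood ratio to all trajectories in some large product set. The next lemma says that such a set contains many trajectories that are unusually unlikely under some plausible $\sigma$.

We use the following result of Latała and Oleszkiewicz (1994): for any seminorm $\|\cdot\|$ on $\mathbb R^D$ and uniform $\sigma\in\{\pm1\}^D$, we have $\mathbb E\|\sigma\|^2\le2(\mathbb E\|\sigma\|)^2$.

**Lemma 6 (Product sets are wide).** *Let $P_0$ be a finitely supported product distribution on $R$ blocks. Suppose block $r$ determines $S_{r,1},\dots,S_{r,D}$, which are independent sums of $T$ fair signs. Let $S\in\mathbb R^D$ have coordinates $S_j=\sum_rS_{r,j}$. Let $X=X_1\times\dots\times X_R$, and suppose that for some $b\ge1$ and $t$,*

$$P_0(X)\ge e^{-bDR},\qquad T\ge4e^{2b+2},\qquad1\le t\le DR.$$

*Then every set $\Sigma\subseteq\{\pm1\}^D$ of density at least $7/8$ contains a $\sigma$ for which some $E\subseteq X$ satisfies*

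$$P_0(E)\ge P_0(X)^2e^{-2t-4b-17},\qquad \langle\sigma,S\rangle\le-\tfrac1{44}e^{-b}\sqrt{tDRT}\ \text{ on }E.$$

*Proof.* Let $\mathbb E_X$ denote expectation under $P_0$ conditioned on $X$. The blocks remain independent. Under this conditioning, let $\nu_{r,j}$ be the law of $S_{r,j}$ given $S_{r,1},\dots,S_{r,j-1}$, and let $q_{r,j}$ be a median of $\nu_{r,j}$.

**The coordinates remain spread out.** Put $\omega=\sqrt Te^{-b-1}/2\ge1$. The law $\nu_0$ of a sum of $T$ fair signs has atoms of mass at most $T^{-1/2}$, spaced 2 apart. For every real $q$, therefore,

$$\mathbb E_{s\sim\nu_0}e^{-|s-q|/\omega}\le(1+\omega)/\sqrt T\le e^{-b-1}.$$

The variational inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\nu_0)+\ln\mathbb E_{\nu_0}e^f$ then gives

$$\mathbb E_{s\sim\nu_{r,j}}|s-q_{r,j}|\ge\omega\big(b+1-\mathrm{KL}(\nu_{r,j}\|\nu_0)\big).$$

By the chain rule, the expected divergences sum to at most $\ln(1/P_0(X))\le bDR$. Hence

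$$\sum_{r,j}\mathbb E_X|S_{r,j}-q_{r,j}|\ge\omega DR. \tag{4}$$

**Tilting toward $\sigma$.** Let $\xi_{r,j}$ be the sign of $S_{r,j}-q_{r,j}$. At a tie, choose its value in $[-1,1]$ so that its mean under $\nu_{r,j}$ is zero. Put $\rho=\sqrt{t/(DR)}$ and

$$\psi_\sigma=\prod_{r,j}(1+\rho\sigma_j\xi_{r,j})\ge0.$$

Successive conditioning gives $\mathbb E_X\psi_\sigma=1$ and $\mathbb E_X\psi_\sigma^2\le(1+\rho^2)^{DR}\le e^t$.

In $\mathbb E_X[\psi_\sigma\sigma_jS_{r,j}]$, the factors from blocks other than $r$ integrate to 1. Averaging what remains over uniform $\sigma$ leaves $\rho\,\mathbb E_X[\xi_{r,j}S_{r,j}]=\rho\,\mathbb E_X|S_{r,j}-q_{r,j}|$. By (4),

$$\mathbb E_\sigma\mathbb E_X[\psi_\sigma\langle\sigma,S\rangle]\ge\Gamma,\qquad\text{where }\Gamma=\rho\omega DR=\tfrac12e^{-b-1}\sqrt{tDRT}.$$

**Choosing $\sigma$ in $\Sigma$.** Let $\Phi(\sigma)$ be the maximum of $\mathbb E_X[\psi\langle\sigma,S\rangle]$ over all $\psi\ge0$ with $\mathbb E_X\psi=1$ and $\mathbb E_X\psi^2\le e^t$. This is the support function of a compact convex set. So $\Phi(\sigma)+\Phi(-\sigma)$ is a seminorm, and its mean is at least $2\Gamma$.

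By the cited inequality and the Paley–Zygmund inequality, the seminorm is at least $\Gamma/2$ with probability at least $9/32$. The set $\Sigma\cap(-\Sigma)$ has density at least $3/4$. Hence some $\sigma\in\Sigma$ has $\Phi(-\sigma)\ge\Gamma/4$.

Let $\psi$ attain this maximum. Put $\Xi=-\langle\sigma,S\rangle$ and $E=\{x\in X:\Xi\ge\Gamma/8\}$. Two applications of Cauchy–Schwarz give

$$\Gamma/8\le\mathbb E_X[\psi\,\Xi\,\mathbf 1_E]\le e^{t/2}P_0(X)^{-1/2}\big(P_0(E)\,\mathbb E_{P_0}\Xi^4\big)^{1/4}.$$

The lemma follows from $\mathbb E_{P_0}\Xi^4\le3(DRT)^2$, $3\cdot16^4\le e^{13}$, and $16e\le44$. $\square$

### The Hard Domains

This time the problems force long executions. Let $N$ be the largest power of two that is at most $|A|/2$, and let $H'$ be the largest that is at most $H/2$. Divide $N$ *roll* actions into *teams* of size $N'=\min\{N,H'/256\}$. The fluents are a team register, a counter of $1+\log_2H'$ bits, a flag, and $n\ge|F|/2$ coins.

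- A roll action $a$ requires that the register name its team, that the counter modulo $N'$ equal its position in the team, and that the flag be down. It raises the flag and flips each coin $i$ with probability $(1+\sigma_{a,i}\Delta)/2$.
- There is one *increment* action for each counter bit. It requires that the flag be up, that this bit be 0, and that all lower bits be 1. It adds one to the counter and lowers the flag.
- Any remaining actions require the top counter bit to be 1 and have no effects.

Condition (1) provides enough actions and fluents. A problem starts with a uniformly random team and all other fluents at 0. Its goal is that the top counter bit be 1. Until then exactly one action is applicable, and the goal is reached after $2H'$ steps. The demonstrator takes these steps, so $p=1$.

*Proof of Theorem 4.* We choose the parameters $R$, $b$, and $t$ at the end, as functions of $|A|,|F|,H,k,B$ only. They will make $T=H'/(N'R)$ an integer and satisfy $t\ge2500^2e^{2b}$. Put

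$$\Delta=\frac{2500\,e^b\epsilon}{\sqrt{t\,nH'}}\le\frac{\epsilon}{\sqrt{nH'}}.$$

Each sign is observed $mH'/N$ times in expectation, and $h(\theta^+,\theta^-)^2\le2\Delta^2$. So Lemma 4 applies if

$$m\le c\,d\,t\,e^{-2b}/\epsilon^2 \tag{5}$$

for a small absolute constant $c$. Assume (5), and let $M$ be the model the lemma provides. We derive a contradiction.

**Reducing to one problem.** Fewer than half of the teams have value below $1-2\epsilon$ in $M$. Fewer than half have more than a fifth of their signs revealed. Fix a team with neither defect, and let $D\in[0.8nN',nN']$ be its number of hidden signs. By averaging, we can fix all other signs so that $M$ is safe for a set $\Sigma\subseteq\{\pm1\}^D$ of density at least $7/8$.

A *record* $x$ lists which coins flip at each of the $H'$ rolls. It determines a real trajectory up to, but excluding, the last increment. Call this its *prefix*. Let $Q(x)$ be the model probability of the prefix, multiplied by the optimal model success probability from there in the remaining steps. Set $Q(x)=0$ if $M$ forbids an action in the prefix. Let $P_\sigma$ be the real law of the record.

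For a set $E$ of records, consider the policy that takes the applicable action while $M$ permits it and the history is really possible. At the end of the prefix it continues optimally if $x\in E$, and stops otherwise. Safety gives

$$Q(E)\le\max\{\tau,(1+\epsilon)P_\sigma(E)\}\qquad\text{for all }\sigma\in\Sigma. \tag{6}$$

Next, take an optimal policy and stop it whenever it completes a prefix. It then has real success probability zero, and so model success probability at most $\tau$. Hence $Q$ has total mass at least $1-2\epsilon-\tau\ge1-3\epsilon$.

Let $P_0$ be the law of the record when the hidden biases are set to zero. Its total variation distance from each $P_\sigma$ is at most $\Delta\sqrt{nH'}\le\epsilon$. Applying (6) to the complement of $E$ gives $Q(E)\ge P_\sigma(E)-4\epsilon\ge P_0(E)-5\epsilon$. With $Z=Q/P_0$, this says

$$\mathbb E_{P_0}(1-Z)_+\le5\epsilon. \tag{7}$$

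**Finding a product set.** Cut the record into $R$ blocks of $N'T$ consecutive rolls. We claim that $Z\ge1-21\epsilon$ throughout a product set $X$ with

$$P_0(X)\ge\tfrac12\ \text{ if }R=1,\qquad P_0(X)\ge\tfrac12\big(101R\,2^{n+B}\big)^{-R}\ \text{ if }B<\infty. \tag{8}$$

For $R=1$ this follows from (7) and Markov's inequality.

For finite $B$, write $Z=e^{f_1+\dots+f_R}$. Here $e^{f_r}$ is the model probability of block $r$ and its increments, given the past, divided by the block's probability under $P_0$. In the last block, the optimal continuation replaces the last increment. The partial products $Z_r$ form a supermartingale under $P_0$ with $Z_0=1$, so $(1-Z_r)_+$ is a submartingale. For any stopping time $\eta\le R$, (7) gives

$$\mathbb E|Z_\eta-1|\le2\,\mathbb E(1-Z_\eta)_+\le10\epsilon.$$

Thus, with probability at least $1/2$, every $Z_r$ is within $20\epsilon$ of 1. Call such records *regular*. They have $|f_r|\le50\epsilon$ for all $r$.

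The *summary* of block $r$ consists of $\lfloor Rf_r/\epsilon\rfloor$ and the values of the coins and auxiliary fluents at its end. On regular records it takes at most $101R\,2^{n+B}$ values. It is determined by the previous summary and the record of block $r$. So the records with a given sequence of summaries form a product set. Take the one that contains the most regular mass. It satisfies (8), and on it $Z\ge(1-20\epsilon)e^{-\epsilon}\ge1-21\epsilon$.

**Violating safety.** Let $S_{r,j}$ be the number of flips minus the number of non-flips governed by hidden sign $j$ in block $r$. Then $P_\sigma/P_0\le e^{\Delta\langle\sigma,S\rangle}$. Suppose that the hypotheses of Lemma 6 hold and that

$$2\ln(1/P_0(X))+2t+4b+18\le k. \tag{9}$$

Take $\sigma\in\Sigma$ and $E$ from that lemma. By (9), $Q(E)\ge P_0(E)/2>e^{-k}\ge\tau$. Since $DRT\ge0.8nH'$, we have $\Delta\langle\sigma,S\rangle\le-50\epsilon$ on $E$. Therefore

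$$Q(E)\ge(1-21\epsilon)e^{50\epsilon}P_\sigma(E)>(1+\epsilon)P_\sigma(E),$$

contradicting (6). So (5) fails for every admissible choice of parameters. We make two choices.

**First choice, for any $B$.** Take $R=b=1$ and $t=\min\{k/4,\,nN'/2\}$. Then $T\ge256\ge4e^4$. The other requirements hold because (1) makes $k$ and $n$ large. Since $nN'=\Omega(\min\{d,|F|H\})$ and $k\le|F|H$, we obtain

$$m=\Omega(d\min\{k,d\}/\epsilon^2).$$

This proves the theorem for $B=\infty$.

**Second choice, for finite $B$.** Put $b=20(1+B/d)$, and suppose $k\ge de^{6b}$. Since $k\le|F|H$, we then have $N'=N$, and so $D\ge d/20$. Let $R$ be the largest power of two that is at most $ke^{-3b}/d$, and put $t=dR/20$. The requirements hold as follows.

- By (8) and (1), $\ln(1/P_0(X))\le R(d+B)\le bDR$.
- $T\ge|F|H/(dR)\ge e^{3b}\ge4e^{2b+2}$. It is an integer because it is a power of two.
- $DR\ge t\ge ke^{-3b}/40\ge2500^2e^{2b}$.
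- The left side of (9) is at most $bke^{-3b}+5b\le k$.

Hence $m=\Omega(dke^{-5b}/\epsilon^2)$.

Use the first choice if $k<de^{6b}$, and the second otherwise. In both cases $m=\Omega\big(d\epsilon^{-2}\min\{k,\,d+ke^{-6b}\}\big)$ with $b=20(1+B/d)$, which is the stated bound. $\square$

## Related Work

The closest work is that of Juba and Stern (2022), from which we take the domain class, the multiplicative guarantee, and the use of preconditions to exclude poorly estimated factors. Their product of lower bounds is an example of a 0-bit model. Deng and Juba (2026) extend safe learning to correlated effects with constant support size, in polynomial time and sample complexity. Mordoch et al. (2024) prove a lower bound for deterministic domains with conditional effects. These works vary the class of real domains, whereas we fix it and vary the class of learned models. We know of no earlier lower bound for the multiplicative guarantee.

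Pessimistic offline reinforcement learning has sharp bounds for tabular models (Li et al. 2024), guarantees for factored models (Uehara and Sun 2022), and horizon-free guarantees for general model classes (Wang et al. 2024). Foster, Block, and Misra (2024) obtain horizon-free imitation by comparing whole trajectory distributions, as we do in Lemma 3. These results concern the quality of a selected policy. They do not require one precise model to be accurate in relative terms for all policies, so our lower bounds do not apply to them. Sending uncertain transitions to an absorbing state appears in MOReL (Kidambi et al. 2020). Lower confidence bounds on transitions are also used in statistical model checking (Ashok, Křetínský, and Weininger 2019).

Several of our tools come from other areas. The Hölder step in Theorem 1 is the probability preservation property of Rényi divergence (see Mironov 2017). The balances in $M_{\rm count}$ follow a queueing recursion (Lindley 1952), and we analyze them with the usual quadratic potential. Partitioning executions into product sets is standard in communication and space lower bounds. Lemma 6 is in the spirit of the anti-concentration result of Chakrabarti and Regev (2012) for Gap-Hamming-Distance. Hellman and Cover (1970) study hypothesis testing by a learner with finite memory. In our setting the learner is unrestricted, and the memory belongs to the model it outputs.

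## Conclusion and Future Work

For domains with independent effects, the cost of a multiplicative safety guarantee depends polynomially on the language in which the learned model is written. Plain PPDDL models require the factor $|F|^3H^2$. A dead end saves a factor $|F|H/\epsilon$, and counters can then remove the polynomial dependence on the horizon. For long horizons and $\tau=0$, a quadratic dependence on the number of parameters remains for every precise model.

Some gaps remain. Our bounds differ by a logarithmic factor, and we have not determined the constant in the exponent of the memory trade-off. For $\tau>0$, they can also differ when $B$ lies between the orders $d$ and $d\log H$. Finally, our lower bounds use policies that react to what they observe. The cost of safety for open-loop plans alone is open.
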